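# How Much Sybil Cost Does Full Decentralization Need? Tight Bounds for Fixed Block Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Liu, Kim, Song and Kim argue that a blockchain is very unlikely to decentralize when its Sybil cost is zero, and that it decentralizes fully when the cost is large enough. We determine what happens in between. In our setting, $m$ players reinvest a fixed block reward $B$, which is divided symmetrically and without fines. Running $k$ extra nodes costs $Bc(k)$ per block, for a concave $c$. We require the non-delegation and no-Sybil conditions of Kwon et al. for every number of nodes.

Suppose that $m$ is large and that the richest player starts with a constant share. Then the least factor by which the total power must grow before full decentralization is
$$\Theta(m^2)^{\max\{1,\,1/c(m)\}}.$$
With a fixed positive tolerance, the base becomes $\Theta(m)$. One explicit rule attains these bounds. The lower bounds always hold for deterministic payouts, and they hold with high probability for lotteries when the initial power is large. They rest on a structure theorem: with at least 73 nodes, non-delegation alone forces a rule to be a proportional reward plus a basic income, up to twelve basic incomes on any set of nodes. When only mergers into a single node must be deterred, we determine the logarithm of the growth factor up to a constant factor, for a fixed positive tolerance and large initial power.

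## 1 Introduction

Blockchains pay for participation, and participants turn their rewards into more power. If rewards are proportional to power, nothing pushes an unequal distribution towards equality. If rewards favor small nodes, a rich player can pose as many small ones.

Kwon et al. [1] made this tension precise through the *Sybil cost*, the extra cost of running several nodes under one owner rather than under separate owners. When this cost is zero, their conditions force linear rewards, and they bound the probability of decentralization. When it is large enough, they propose a square-root rule that equalizes power in the limit. They conclude that designers should look for ways to impose a Sybil cost. This leaves open how large the cost must be, and what the best rule can do with a given cost. We answer both questions for fixed block rewards that are divided symmetrically and without fines.

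**Structure.** We first study the non-delegation condition of [1] alone. With at least 73 nodes, every rule that satisfies it is close to a proportional reward plus an equal payment per node, which we call a *basic income* (Section 4). The error is at most twelve basic incomes on any set of nodes. A rule without a basic income is therefore exactly proportional, whatever the Sybil cost. In particular, the square-root rule does not satisfy the condition as it is stated in [1].

**Lower bound.** Let $Bc(k)$ be the Sybil cost of $k$ extra nodes, and let $\lambda=\min\{1,c(m)\}$. Suppose that $m$ is large and one player starts with a constant share. Under the non-delegation and no-Sybil conditions, the total power must grow by a factor $\Omega(m^2)^{1/\lambda}$ before all $m$ players have equal power (Section 5.1). The bound covers history-dependent rules. For random payouts, it holds with high probability when the initial power is large. Since power grows linearly, the waiting time is exponential in the ratio of the block reward to the Sybil cost.

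**An optimal rule.** For each concave $c$, one rule matches this bound, with the same exponent (Section 5.2). It needs no advance knowledge of $m$ or of the initial state, and it reaches exact equality in finite time.

**Relaxation.** We also consider deterring only mergers into a single node (Section 6). For a fixed positive tolerance and large initial power, the optimal time is then governed by the harmonic mean of $c(1),\dots,c(m)$. For a constant fee per extra node, the exponent $1/\lambda$ is unchanged.

## 2 Importance of the Size of the Sybil Cost

Identity checks are rarely perfect. Kwon et al. observe that several delegated proof-of-stake systems ask for a website or a social identity, which makes extra identities more expensive without excluding them. Such a system has a Sybil cost that is positive and possibly small.

Convergence alone cannot distinguish a small cost from a large one. Theorem 5.2 shows that every positive concave cost allows full decentralization eventually. The useful measure is therefore the time that this takes.

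## 3 System Model

We use the model of [1] with a fixed block reward $B$, as in their square-root example.

**Rules.** A *profile* of $N$ nodes is a vector $x\in\Delta_N$ of positive shares that sum to 1. A *rule* $U$ assigns to every profile, of every size, expected rewards $U_i(x)\ge0$ with $\sum_iU_i(x)=1$, in units of $B$. Rules are symmetric: permuting the nodes permutes their rewards. We assume no continuity.

For a set $A$ of nodes, $x_A$ and $U_A$ denote sums over $A$. The profile $x/A$ results from merging $A$ into one node, denoted by $*$.

**Sybil cost.** A player who runs $k+1$ nodes pays $Bc(k)$ per block. The function $c:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $c(0)=0<c(1)$. Examples are a fee per extra node, $c(k)=\gamma k$, and a flat penalty, $c(k)=\gamma\min\{k,1\}$.

**Condition 1 (Non-delegation, ND).** *If a set $A$ of nodes in a profile $x$ is replaced by fewer nodes with the same total share, the new nodes together earn at most $U_A(x)$.*

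**Condition 2 (No Sybil nodes, NS).** *For every profile $x$ and nonempty set $A$,*
$$U_A(x)-U_*(x/A)\le c(|A|-1).$$

These are the conditions ND-$m$, for every $m$, and NS-0 of [1]. As in [1, Condition 2], the delegating players may divide their power freely among the remaining nodes. We call a rule *admissible* if it satisfies both conditions.

**Incentive system.** There are $m$ players. The conditions remove the immediate gain from delegating or splitting, and we assume that each player runs one node with all of its power. Players reinvest their rewards at a common rate $r$. We measure power in units of $rB$, so the total power after $t$ blocks is $S_t=S_0+t$. We assume $S_0\ge2$.

At time $t$, a *system* selects a rule $U^t$, which may depend on the whole history. It pays a possibly random vector $R^t\ge0$ with sum 1 and conditional mean $U^t(x^t)$. Thus
$$x^{t+1}=x^t+\frac{R^t-x^t}{S_{t+1}}.\tag{1}$$
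A system is admissible if every rule it selects is admissible. Its payouts are *deterministic* if $R^t=U^t(x^t)$.

Following [1], the state is *$(m,\varepsilon,\delta)$-decentralized* if the largest share is at most $1+\varepsilon$ times the $\delta$-th percentile share. *Full decentralization* is the case $\varepsilon=\delta=0$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $y_i=Nx_i-1$ | Relative deviation of node $i$ from the average, for $x\in\Delta_N$ |
| $D=\max_i\lvert y_i\rvert$ | Largest deviation, written $D_t$ at time $t$ |
| $Q=\dfrac{D_0+1/m}{\varepsilon+1/m}$ | Initial gap relative to the target |
| $\lambda=\min\{1,c(m)\}$ | Cost of $m$ extra nodes in block rewards, capped at 1 |

## 4 Rules That Prevent Delegation

In this section, we describe the rules that satisfy ND, and then bound how much they can redistribute under NS.

### 4.1 Necessity of a Basic Income

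For $N\ge5$, let $x^\star\in\Delta_N$ have $x^\star_1=x^\star_2=1/4$ and all other shares equal. We define the *basic income* of a rule at size $N$ by
$$a_N=\frac{1-2U_{\{1,2\}}(x^\star)}{N-4}.$$
This single number almost determines the rule on $\Delta_N$.

**Theorem 4.1.** *Let $U$ satisfy ND, and let $N\ge73$. Then $0\le a_N\le1/(N-4)$, and for every $x\in\Delta_N$ and every set $A$ of nodes,*
$$\bigl|\,U_A(x)-a_N|A|-(1-Na_N)\,x_A\,\bigr|\le12a_N.$$

In other words, the rule pays $a_N$ to each node and divides the remainder proportionally, with an error that does not grow with $|A|$. The proof is in Appendix A.

Consider the profile with $N-1$ nodes of share $\eta$. As $\eta\to0$, these nodes together earn at least $(N-13)a_N-o(1)$. This gives the following consequence.

**Corollary 4.2.** *Let $U$ satisfy ND, and let $N\ge73$. If the reward of these small nodes tends to 0 with $\eta$, then $U(x)=x$ on $\Delta_N$.*

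The corollary does not involve the Sybil cost, so it applies even with perfect identity management. It excludes the rule $U_i\propto\sqrt{x_i}$ of [1, Section 4.3], for which [1] checks only mergers into one node.

A violation already occurs with four players. Three players with powers $98,1,1$ have total weight $\sqrt{98}+2<12$. By running two nodes of power 50, they obtain weight $2\sqrt{50}>14$ and gain at the expense of the fourth player. The possibility claim of [1] is nevertheless correct, as Theorem 5.2 shows.

### 4.2 A Limit on Redistribution

The Sybil cost bounds the basic income, and hence the speed at which any node moves towards the average.

**Lemma 4.3.** *There is an absolute constant $K$ such that the following holds for all sufficiently large $m$, with $\Lambda=(1+K/\sqrt m)\lambda$. For every admissible rule, every $x\in\Delta_m$ and every node $i$,*
$$\operatorname{sign}(y_i)\,\bigl(x_i-U_i(x)\bigr)\le\frac{\Lambda}{m}\Bigl(|y_i|+\frac{25}{m}\Bigr).$$

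The proof is in Appendix B. The fact that $\Lambda/\lambda\to1$ at this rate is what yields the exact exponent below.

## 5 Time to Full Decentralization

### 5.1 Lower Bound

**Theorem 5.1.** *There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$, all $\varepsilon\ge0$, every initial state and every admissible system. The probability that the system is $(m,\varepsilon,0)$-decentralized at some time*
$$t\le(S_0-1)\Bigl[(Q/100)^{1/\lambda}-1\Bigr]$$
*is at most $\exp\bigl(-2S_0(\varepsilon+25/m)^2/m^2\bigr)$. For deterministic payouts, this probability is 0.*

The system may be designed with full knowledge of $m$, $\varepsilon$ and the initial state. The proof is in Appendix C. We have not optimized $m_0$, and the value given by the proof is large. Section 6 contains a bound that is effective for moderate $m$.

### 5.2 An Optimal Rule

Let $b_N=\min\{1,c(N)\}/N$. For a profile $x\in\Delta_N$ with total power $S$, define
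$$U_i(x)=b_N+(1-Nb_N)\,x_i-\beta y_i,\tag{2}$$
where
$$\beta=\begin{cases}\min\Bigl\{\dfrac{b_N}{8ND},\ \dfrac{S+1}{N}-b_N\Bigr\}&\text{if }0<D\le\frac12,\\[2mm]0&\text{otherwise.}\end{cases}$$
The first two terms of (2) are a basic income and a proportional reward. The last term is a small correction that acts only near equality, where it removes the remaining gap without overshooting.

**Theorem 5.2.** *Rule (2) is admissible and pays every node a positive reward. Let $m\ge2$ and $0\le\varepsilon\le1$. With deterministic payouts and from any initial state, the system is $(m,\varepsilon,0)$-decentralized at every time*
$$t\ge(S_0+1)\Bigl[(16Q)^{1/\lambda}-1\Bigr].$$

The proof is in Appendix D. Taking $\varepsilon=0$ shows that the rule meets all four conditions of [1] for full decentralization.

### 5.3 Intuition and Implication

A basic income $a$ is paid to every node, including Sybil nodes. A player who creates about $m$ tiny nodes collects about $ma$, so $ma$ cannot be much larger than $\lambda$. By Theorem 4.1, there is essentially no other way to redistribute. Deviations therefore shrink no faster than $(S_0/S_t)^\lambda$ until they reach order $1/m$.

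The two theorems give the optimal growth factor $\Theta(Q)^{1/\lambda}$ for every initial state with $Q\ge100$, when $m\ge m_0$ and $\varepsilon\le1$. If the richest player has a constant share, then $Q=\Theta(m^2)$ for $\varepsilon=0$, and $Q=\Theta(m)$ for fixed $\varepsilon>0$.

In both cases the growth factor is polynomial in $m$ exactly when $c(m)=\Omega(1)$. For a fee per extra node, **the fee must be a constant fraction of the whole income $B/m$ of an average player.**

### 5.4 Question and Answer

**[Q1] Does it help to ignore the poorest players?** It changes only the constant in the base. For $\delta<100$, at least $(1-\delta/100)m$ players hold at least the $\delta$-th percentile share. Hence $(m,\varepsilon,\delta)$-decentralization forces
$$\max_iy_i\le\varepsilon':=\frac{1+\varepsilon}{1-\delta/100}-1.$$
The proof of Theorem 5.1 follows a single node. It therefore applies with $\varepsilon'$ in place of $\varepsilon$, and with the richest player's deviation in place of $D_0$. For fixed $\varepsilon>0$ and $\delta<100$, and a constant largest share, the answer is still $\Theta(m)^{1/\lambda}$.

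**[Q2] What if the Sybil cost depends on the nodes' power?** The proof of Theorem 5.1 uses only that $k$ extra nodes never cost more than $Bc(k)$, for some nondecreasing $c$. It covers every cost with such a bound, concave or not. It does not cover penalties that grow without bound as the total power grows.

**[Q3] Is the correction in (2) needed?** It is needed only for $\varepsilon<1/m$. For larger $\varepsilon$, Theorem 5.2 also holds with $\beta=0$. That simpler rule is nondecreasing in a node's own power, so it also gives no immediate gain from withholding power. We do not claim this additional property for the corrected rule.

## 6 Discussion: Relaxing Non-Delegation

A designer might worry only about pools that run a single node. This leads to a weaker condition, which the square-root rule satisfies.

**Condition 3 (No mergers, NM).** *For every profile $x$ and nonempty set $A$, $U_*(x/A)\le U_A(x)$.*

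The time remains exponential in the ratio of the block reward to the Sybil cost, but a different average of the cost matters. Let
$$H=\frac1m\sum_{k=1}^m\frac1{c(k)}.$$

**Theorem 6.1.** *Fix $0<\varepsilon\le1$ and $0<\rho<1$. Let $m\ge4/\rho$, and let the richest player start with share at least $\rho$. Let $\tau$ be the first time of $(m,\varepsilon,0)$-decentralization. As $S_0\to\infty$ with $m$, $c$ and $x^0$ fixed, the following hold with probability tending to 1. The implied constants depend only on $\varepsilon$ and $\rho$.*

1. *Every system whose rules satisfy NM and NS has $\log(S_\tau/S_0)=\Omega(\log m+H)$.*
2. *If $c$ is linear, every such system has $\log(S_\tau/S_0)\ge(\log m-O(1))/\lambda$.*
3. *An explicit rule that satisfies NM and NS, with deterministic payouts, has $\log(S_\tau/S_0)=O(\log m+H)$.*

The proof is in Appendix E. For a fee per extra node, part 2 shows that rule (2) keeps the optimal exponent under the weaker condition. For a flat penalty $\gamma\le1$, the relaxation does help. It lowers the logarithm of the growth factor from $\Theta(\gamma^{-1}\log m)$ to $\Theta(\log m+\gamma^{-1})$.

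As an example, take 1,000 players, a largest share of 20%, and a fee of $10^{-5}B$ per extra node and block. For $\varepsilon=1$, the proof of part 2 gives
$$\log\frac{S_\tau}{S_0}\ \ge\ 100\int_2^{200}\frac{dz}{(\sqrt z+5/2)^2}-o(1)\ >\ 190.$$
The total power must grow by a factor above $10^{80}$ before the richest player has at most twice the power of the poorest.

## 7 Related Work

**Zero Sybil cost.** The model, the conditions and the notion of decentralization come from Kwon et al. [1]. Their Lemma 5.2 shows that a zero cost forces linear rewards. Chen, Papadimitriou and Roughgarden [2] and Leshno and Strack [3] give related characterizations of proportional rewards. Those results assume exact Sybil-proofness, whereas Theorem 4.1 assumes none. We borrow from [1, 2] the device of comparing a node with identical copies.

**Positive identity costs.** Mazorra and Della Penna [4] study games in which identities have a cost. Motepalli and Jacobsen [5] use square-root weights and assume a sufficiently high Sybil cost. Maleki et al. [6] study how to make identities costly to maintain. The closest negative result is that of Bennett et al. [7]. They show that, under linear splitting costs, any nontrivial voting weight that depends only on a wallet's own balance gives an attacker power at least linear in its budget. Our bounds allow rules that depend on the whole profile, and they determine the optimal rate of equalization.

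**Division rules.** Mixtures of equal and proportional division are classical; see Moulin [8]. Ju, Miyagawa and Sakai [9] characterize the rules under which no group gains by reallocating claims among a fixed set of agents. Under a mild boundedness condition, these consist of a fixed part and a proportional part. Theorem 4.1 is an approximate counterpart for ND, which gives only inequalities between populations of different sizes. Its proof, and that of Lemma E.1, adapt the doubling argument of Hyers [10].

**Dynamics.** Fanti et al. [11] study how proportional lotteries compound wealth. Ferraioli et al. [12] study how monetary policy and strategic participation affect decentralization over time.

## 8 Conclusion and Direction

For fixed block rewards, any positive concave Sybil cost allows full decentralization. Under the conditions of [1] and for large $m$, the optimal time is exponential in the ratio of the block reward to the cost of $m$ extra nodes, and a basic income with a small correction attains it. A method for imposing Sybil costs should therefore be judged by how its cost compares with the block reward.

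We do not show how to impose such a cost without a trusted third party. We also leave open the optimal time when the total reward varies with the number of nodes, or when players plan over many blocks.

# Appendix

## A Proof of Theorem 4.1

A *pair* $(x,A)$ consists of $x\in\Delta_N$ and a nonempty proper subset $A$ of the nodes. Its *type* is $(|A|,x_A)$.

**Lemma A.1.** *If $(x,A)$ has type $(k,s)$ and $(x',A')$ has type $(k',s)$ with $k<k'$, then $U_A(x)\le U_{A'}(x')$.*

*Proof.* Write $x=(v,w)$ and $x'=(v',w')$, where $v$ and $v'$ list the shares in $A$ and $A'$. Then $v$ is shorter than $v'$, and $w'$ is shorter than $w$. Using a subscript for the total reward of a part, two applications of ND give
$$U_v(v,w)=1-U_w(v,w)\le1-U_{w'}(v,w')=U_v(v,w')\le U_{v'}(v',w').\qquad\square$$

In $x^\star$, the set $\{1,2\}$ and its complement both have share $1/2$. The lemma gives $U_{\{1,2\}}(x^\star)\le1/2$, so $a=a_N$ lies in $[0,1/(N-4)]$. Define
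$$e(x,A)=U_A(x)-a|A|-(1-Na)x_A.$$
This function is bounded, additive in $A$, and zero on the set of all nodes. It therefore changes sign under complementation, and $M:=\sup e=\sup|e|$ is finite. We use three facts.

**(i)** If $(x,A)$ has type $(k,s)$ and $(x',A')$ has type $(k+1,s)$, then $e(x,A)\le e(x',A')+a$. This restates Lemma A.1.

**(ii)** Every pair of type $(1,\frac12)$ has $e\le a$, and every pair of type $(3,\frac12)$ has $e\ge-a$. This follows from (i), because $e(x^\star,\{1,2\})=0$ by the definition of $a$.

**(iii)** If $2\le k\le N/2$ and $s\le1/2$, some pair of type $(k,s)$ has $|e|\le2M/3$. Indeed, there is a profile containing $2k-1$ nodes of share $s/k$. By symmetry, any $k$ of them have $|e|\le kM/(2k-1)$.

Put $\mu=a+2M/3$. By (i) and (iii), every pair of type $(k,s)$ with $s\le1/2$ satisfies
$$e\le\mu\ \text{ if }1\le k\le\tfrac N2-1,\qquad e\ge-\mu\ \text{ if }3\le k\le\tfrac N2+1.\tag{3}$$

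Next, consider a pair of type $(k,s)$ with $s>1/2$.

- If $k\le N/2-1$, compare it with a pair of type $(k+1,s)$ whose set consists of parts of types $(1,\frac12)$ and $(k,s-\frac12)$. By (i), (ii) and (3), $e\le2a+\mu$.
- If $7\le k\le N/2+1$, compare it with a pair of type $(k-1,s)$ whose set consists of parts of types $(3,\frac12)$ and $(k-4,s-\frac12)$. In the same way, $e\ge-2a-\mu$.

Thus, for every $s$, we have $e\le2a+\mu$ when $k\le N/2-1$, and $e\ge-2a-\mu$ when $7\le k\le N/2+1$. Taking complements in the second statement shows that $e\le2a+\mu$ for all $k\le N-7$.

Finally, suppose that $N-7<|A|\le N-1$. The $N-7$ nodes of $A$ with the largest individual values of $e$ form a set $A'$ with $e(x,A')\ge\frac{N-7}{|A|}e(x,A)$. Since $N\ge73$,
$$M\le\frac{N-1}{N-7}(2a+\mu)\le\frac{12}{11}\Bigl(3a+\frac{2M}{3}\Bigr).$$
This gives $M\le12a$. $\square$

## B Proof of Lemma 4.3

We first bound the basic income. Let $N$ be large enough that $n=\lceil\sqrt N\rceil\ge73$.

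In $x^\star\in\Delta_n$, merge nodes 1 and 2. By ND, the other $n-2$ nodes do not lose in total. Merging those nodes as well gives the profile $(\frac12,\frac12)$, in which each node earns $1/2$. By NS, $1-U_{\{1,2\}}(x^\star)\le\frac12+c(n-3)$. Hence
$$a_n\le\frac{2c(N-1)}{n-4}.$$

Now take a profile in $\Delta_N$ with a set $A$ of $N-n+1$ nodes whose total share tends to 0. Theorem 4.1, at sizes $N$ and $n$, gives
$$U_A(x)\ge(N-n-11)a_N-o(1),\qquad U_*(x/A)\le13a_n+o(1).$$
By NS,
$$(N-n-11)\,a_N\le c(N-1)\Bigl(1+\frac{26}{n-4}\Bigr).$$
Together with $a_N\le1/(N-4)$, this yields
$$Na_N\le\bigl(1+O(N^{-1/2})\bigr)\min\{1,c(N-1)\}.\tag{4}$$

We turn to a single node $i$ of share $s$ in $x\in\Delta_m$. By ND applied to all other nodes, a node of share $s<1$ earns at least as much in any profile as it does in any profile with more nodes.

Suppose that $y_i>0$, and let $q=\lceil1/s\rceil-1$. Then $1\le q\le m-1$, $qs<1$ and $q\ge1/(2s)$. Choose a profile in $\Delta_{m+1}$ containing $q$ nodes of share $s$. They earn equal rewards, each at most $U_i(x)$. Applying Theorem 4.1 to these $q$ nodes gives
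$$s-U_i(x)\le a_{m+1}\Bigl((m+1)s-1+\frac{12}{q}\Bigr)\le a_{m+1}\bigl((m+25)s-1\bigr)\le\frac{(m+25)a_{m+1}}{m}\Bigl(y_i+\frac{25}{m}\Bigr).$$

Suppose that $y_i<0$. Choose the profile in $\Delta_{m-1}$ with $m-2$ nodes of share $s$. Each of them earns at least $U_i(x)$, so
$$U_i(x)-s\le a_{m-1}\Bigl(1-(m-1)s+\frac{12}{m-2}\Bigr)\le a_{m-1}\Bigl(|y_i|+\frac{25}{m}\Bigr).$$

By (4), both $(m+25)a_{m+1}$ and $ma_{m-1}$ are at most $\Lambda$ for a suitable absolute $K$. $\square$

## C Proof of Theorem 5.1

We use the maximal Azuma–Hoeffding inequality [13]. If a martingale starts at 0 and its $j$-th increment lies, given the past, in an interval of fixed length $\ell_j$, then it reaches $-h<0$ or below by time $T$ with probability at most $\exp(-2h^2/\sum_{j\le T}\ell_j^2)$.

We may assume $Q\ge100$. Note that $Q\le m^2$. Choose $m_0$ so that, for $m\ge m_0$, Lemma 4.3 applies, $K\le\sqrt m$ and $m^{2K/\sqrt m}\le2$. In particular, $\Lambda\le2$.

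Let $T$ be the integer part of the time bound in the theorem, and put $\Pi_t=\prod_{j=1}^t(1-\Lambda/S_j)$. Bernoulli's inequality gives $1-\Lambda/S_j\ge(1-2/S_j)^{\Lambda/2}$. The resulting product telescopes, so
$$\Pi_T\ge\Bigl(\frac{(S_0-1)S_0}{(S_T-1)S_T}\Bigr)^{\Lambda/2}\ge\Bigl(\frac{S_0-1}{S_T-1}\Bigr)^{\Lambda}\ge\Bigl(\frac{100}{Q}\Bigr)^{1+K/\sqrt m}\ge\frac{50}{Q}.$$

Choose a node $i$ and a sign $\sigma$ with $\sigma y_i^0=D_0$. Put
$$W_t=\sigma y_i^t+\frac{25}{m},\qquad w=\varepsilon+\frac{25}{m}.$$
Then $W_0/w\ge Q/25$, and hence $W_0\ge2w/\Pi_T$.

Let $\tau$ be the first time with $W_t\le w$. An $(m,\varepsilon,0)$-decentralized state has $|y_i|\le\varepsilon$, so it cannot occur before $\tau$. For $t<\tau$ we have $\sigma y_i^t>0$. Equation (1) and Lemma 4.3 then give
$$W_{t+1}\ge\Bigl(1-\frac{\Lambda}{S_{t+1}}\Bigr)W_t+\xi_{t+1},\qquad\xi_{t+1}=\frac{\sigma m\,\bigl(R_i^t-U_i^t(x^t)\bigr)}{S_{t+1}}.$$
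Divide by $\Pi_{t+1}$ and sum. On the event $\tau\le T$,
$$\sum_{j=1}^{\tau}\frac{\xi_j}{\Pi_j}\le\frac{W_\tau}{\Pi_\tau}-W_0\le\frac{w}{\Pi_T}-W_0\le-\frac{w}{\Pi_T}.$$

For deterministic payouts, every $\xi_j$ is zero, so this event is impossible. In general, the partial sums form a martingale whose increments lie in intervals of length $m/(S_j\Pi_j)$. Up to time $T$, the squares of these lengths sum to at most $m^2/(S_0\Pi_T^2)$. Therefore $\Pr[\tau\le T]\le\exp(-2S_0w^2/m^2)$. $\square$

## D Proof of Theorem 5.2

Replacing $c$ by $\min\{1,c\}$ preserves concavity and only makes NS harder to satisfy. We may thus assume $b_N=c(N)/N$, which is nonincreasing in $N$.

Call $b_N+(1-c(N))x_i$ the *base reward* and $-\beta y_i$ the *correction*. The base rewards sum to 1 and are at least $b_N$. The corrections sum to 0 and are at most $b_N/(8N)$ in absolute value. They vanish unless every share is at least $1/(2N)$. Hence (2) is a rule with positive rewards.

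For $n=N-k$ with $k\ge1$, put $\nu=b_n-b_N\ge0$ and $\pi=c(N)-c(n)\ge0$. Then $n\nu+\pi=kb_N$, so for every $s>0$,
$$\nu+\pi s\ge kb_N\min\{1/n,\,s\}.\tag{5}$$

**ND.** The set of all nodes always earns 1. For other sets, it suffices to show that no outside node loses when the number of nodes falls. By induction, it suffices to compare a node of share $s$ in any profile of size $N\ge3$ with a node of share $s$ in any profile of size $N-1$.

The base reward in the smaller profile is larger by $\nu+\pi s\ge0$, where $k=1$. If either correction is nonzero, then $s\ge1/(2N)$, and (5) shows that this difference is at least $b_N/(2N)$. The two corrections together amount to at most
$$\frac{c(N)}{8N^2}+\frac{c(N-1)}{8(N-1)^2}\le\Bigl(1+\frac94\Bigr)\frac{b_N}{8N}<\frac{b_N}{2N}.$$
This proves ND.

**NS.** Let $|A|=k+1\ge2$ and $s=x_A$. We may assume $n=N-k\ge2$. The base rewards contribute $kb_N-\ell$ to $U_A(x)-U_*(x/A)$, where $\ell=\nu+\pi s$.

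- If the correction in $x$ is nonzero, then $s\ge1/N$, so $\ell\ge kb_N/N$ by (5). The correction on $A$ is at most $(k+1)b_N/(8N)\le\ell/4$.
- If the correction in $x/A$ is nonzero, then $s\ge1/(2n)$. Since $kb_N\ge kc(n)/(n+k)\ge b_n/2$, (5) gives $\ell\ge b_n/(4n)$. The correction on the merged node is at most $b_n/(8n)\le\ell/2$ in absolute value.

The total gain is therefore at most $kb_N\le kb_k=c(k)$.

**Time.** By (1), each step multiplies every $y_i$ by $1-m(b_m+\beta)/S_{t+1}\in[0,1]$. With $\theta=1/(8m)$, this gives
$$D_{t+1}=\begin{cases}D_t\,(1-\lambda/S_{t+1})&\text{if }D_t>1/2,\\ \max\{0,\ D_t-\lambda(D_t+\theta)/S_{t+1}\}&\text{if }D_t\le1/2.\end{cases}$$

Let $P_t=\prod_{j=1}^t(1-\lambda/S_j)$. We claim that, as long as $D_t>0$,
$$D_t+\theta\le2(D_0+\theta)P_t.$$
This is clear for $t=0$. If $D_{t-1}>1/2$, then $D_t=D_0P_t$ and $D_t\ge1/4\ge\theta$, which gives the claim. Otherwise $D_t+\theta=(D_{t-1}+\theta)(1-\lambda/S_t)$, and the claim follows by induction.

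Since $1-\lambda/S\le(1+1/S)^{-\lambda}$, we have
$$P_t\le\Bigl(\frac{S_0+1}{S_t+1}\Bigr)^\lambda.$$
At the times in the theorem, this is at most $1/(16Q)$. Moreover, $D_0+\theta\le8Q(\varepsilon/3+\theta)$. The claim now gives $D_t\le\varepsilon/3$. The ratio of the largest share to the smallest is then at most $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$. $\square$

If $\beta$ is set to 0, the same argument proves admissibility, and $D_t=D_0P_t$ for all $t$. At the times in the theorem, this is at most $(\varepsilon+1/m)/16$, which is below $\varepsilon/3$ when $\varepsilon\ge1/m$. This justifies the answer to Q3.

## E Proof of Theorem 6.1

We first bound the tax that a rule can place on one node.

**Lemma E.1.** *If $U$ satisfies NM and NS, then for every $x\in\Delta_m$, node $i$ and integer $k\ge1$,*
$$x_i-U_i(x)\le\Bigl(1+\frac{mx_i}{k}\Bigr)\bigl(c(k-1)+6c(1)\bigr).$$

*Proof.* Let $J$ be a set of between 1 and $k$ nodes other than $i$. Put $G=J\cup\{i\}$ and $s=x_G$, and keep the nodes outside $G$ fixed. Let $F=U_*(x/G)$. For $0<z<s$, let $g(z)$ be the reward of the first node when $G$ is replaced by $(z,s-z)$. Put $f(z)=g(z)-Fz/s$ and $M=\sup|f|\le1$. By NM and NS,
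$$0\le f(z)+f(s-z)\le c(1).\tag{6}$$

For $z<s/2$, replace $G$ by $(z,z,s-2z)$, and call the three rewards $u,u,u'$. Merging the first two nodes, the last two, or all three shows that
$$p_1=2u-g(2z),\qquad p_2=u+u'-g(s-z),\qquad p_3=2u+u'-F$$
satisfy $p_1,p_2\in[0,c(1)]$ and $p_3\in[0,2c(1)]$. Hence
$$\bigl|f(s-z)+\tfrac12f(2z)\bigr|=\bigl|p_3-p_2-\tfrac12p_1\bigr|\le2c(1).$$
Thus $|f|\le M/2+2c(1)$ on $(s/2,s)$. By (6), $|f|\le M/2+3c(1)$ on all of $(0,s)$, and so $M\le6c(1)$.

Put $\kappa=c(k-1)+6c(1)$. Using NS, the bound on $f$, and NM in turn,
$$U_J\le g(x_J)+c(k-1)\le\frac{x_J}{s}F+\kappa\le\frac{x_J}{s}(U_i+U_J)+\kappa.$$
Equivalently, $x_iU_J-x_JU_i\le\kappa(x_i+x_J)$.

Sum this over a partition of the other nodes into $p=\lceil(m-1)/k\rceil$ such sets. The left side becomes $x_i-U_i$. The right side becomes $\kappa(1+(p-1)x_i)\le\kappa(1+mx_i/k)$. $\square$

The next lemma is a standard conversion of a drift bound into a time bound.

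**Lemma E.2.** *Fix $0<z_*<Z_0\le m$ and a positive Lipschitz function $\phi$ on $[z_*/2,m]$. Let $Z_t\in[0,m]$ satisfy $|Z_{t+1}-Z_t|\le m/S_{t+1}$. Let $\tau_*$ be the first time with $Z_t\le z_*$, and put $I=\int_{z_*}^{Z_0}dz/\phi(z)$. The following hold as $S_0\to\infty$, uniformly over such processes.*

*(a) If $\mathbb E[Z_{t+1}-Z_t\mid\text{past}]\ge-\phi(Z_t)/S_{t+1}$ for $t<\tau_*$, then $\log(S_{\tau_*}/S_0)\ge I-o(1)$ with probability $1-o(1)$.*

*(b) If $Z_{t+1}-Z_t=-\phi(Z_t)/S_{t+1}$ for $t<\tau_*$, then $\log(S_{\tau_*}/S_0)=I+o(1)$.*

*Proof.* Let $\Phi(z)=\int_{z_*}^zdu/\phi(u)$. For large $S_0$, the process stays above $z_*/2$ up to time $\tau_*$. Since $\Phi'$ is Lipschitz there,
$$\Phi(Z_{t+1})-\Phi(Z_t)=\frac{Z_{t+1}-Z_t}{\phi(Z_t)}+O(S_{t+1}^{-2}).$$
The errors sum to $O(1/S_0)$. The martingale part of the main terms has total variance $O(1/S_0)$, so its supremum tends to 0 in probability by Kolmogorov's inequality. Finally, $\sum_{j=1}^t1/S_j=\log(S_t/S_0)+O(1/S_0)$.

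In case (a), with probability $1-o(1)$, we obtain $\Phi(Z_t)\ge I-\log(S_t/S_0)-o(1)$ for all $t\le\tau_*$. In case (b), this holds with equality up to $o(1)$, which also shows that $\tau_*$ is finite. Both claims follow because $\Phi(Z_{\tau_*})=O(1/S_0)$ when $\tau_*$ is finite. $\square$

**Lower bounds.** Let $i$ be the initially richest node, and put $Z_t=mx_i^t$. Decentralization requires $Z_t\le2$. Lemma E.2(a) applies with $z_*=2$ and each of the following functions.

- $\phi(z)=z$, because rewards are nonnegative. This gives $I\ge\log(\rho m/2)$.
- $\phi(z)=14m\,c(z)$, by Lemma E.1 with $k=\lceil z\rceil$. Since $1/c$ is nonincreasing and $c(j+2)\le3c(j)$ for $j\ge1$,
$$I\ge\frac1{14m}\cdot\frac{\rho m-2}{m}\int_2^{m+2}\frac{dz}{c(z)}\ge\frac{\rho H}{84}.$$
- $\phi(z)=c(m)(\sqrt z+5/2)^2$ when $c$ is linear, by Lemma E.1 with $k=\lceil\sqrt{5z}\,\rceil$. Since $(\sqrt z+5/2)^{-2}\ge z^{-1}-5z^{-3/2}$, this gives $I\ge(\log(\rho m/2)-8)/c(m)$.

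The first two bounds prove part 1. The third proves part 2 when $c(m)\le1$, and the first proves it when $c(m)>1$.

**The rule.** For part 3, we let the basic income depend on the current inequality. For $x\in\Delta_N$, put $L=\sum_iy_i^+=\sum_iy_i^-$, where $y^\pm=\max\{\pm y,0\}$. Define
$$\psi(L)=\frac{c(L+4)}{4(L+4)},\qquad\psi_N(L)=\min\Bigl\{\frac1N,\ \psi(L)\Bigr\},\qquad U_i(x)=x_i-\psi_N(L)\,y_i.$$
These rewards are positive and sum to 1. The functions $\psi$ and $\psi_N$ are nonincreasing, while $L\psi_N(L)$ is nondecreasing. By concavity,
$$u\,\psi(L)\le c(u)/4\qquad\text{for }0\le u\le L.\tag{7}$$

Let $|A|=k+1\ge2$, $s=x_A$ and $n=N-k$. The case $n=1$ is trivial, so assume $n\ge2$. Put $v=k+1-Ns$ and $v'=1-ns$, so that $v-v'=k(1-s)$. Let $L$ and $L'$ belong to $x$ and $x/A$. We must show that
$$\Gamma:=U_A(x)-U_*(x/A)=v\,\psi_N(L)-v'\,\psi_n(L')$$
lies in $[0,c(k)]$.

We have $|v|\le L$ and $|v'|\le L'\le N$. Merging lowers $y_j$ for every $j\notin A$. Let $Y=\sum_{j\notin A}y_j^+$, computed in $x$. Counting positive parts gives the first two inequalities below, and counting negative parts gives the third:
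$$L\ge v^-+Y,\qquad L'\le(v')^-+Y,\qquad L\le L'+k+1.\tag{8}$$
In particular, $|L-L'|\le k+1$.

**NM.** If $v'\le0\le v$, then $\Gamma\ge0$. Otherwise $v$ and $v'$ have the same sign. It then suffices to prove both $v/N\ge v'/n$ and $v\psi(L)\ge v'\psi(L')$. The first holds because $(k+1)/N\ge1/n$. For the second, there are two cases.

If $v'>0$, then $s<1/2$ and $v'\le1$. By (8),
$$\frac{v}{v'}\ge1+\frac k2\ge\max\Bigl\{1,\frac{L+4}{L'+4}\Bigr\}\ge\frac{\psi(L')}{\psi(L)}.$$

If $v<0$, we use (8) and the fact that $u\mapsto u\psi(u+Y)$ is nondecreasing:
$$|v'|\psi(L')\ge|v'|\psi(|v'|+Y)\ge|v|\psi(|v|+Y)\ge|v|\psi(L).$$

**NS.** Since $0\le\psi_n-\psi_N\le(k/N)\psi$, inequality (7) gives
$$|v'|\,\bigl(\psi_n(L')-\psi_N(L')\bigr)\le\frac kN\cdot\frac{c(N)}4\le\frac{c(k)}4.$$
If $L\ge L'$, then
$$|v\psi_N(L)-v'\psi_N(L')|\le|v-v'|\psi_N(L)+L'\bigl(\psi_N(L')-\psi_N(L)\bigr)\le\bigl(|v-v'|+L-L'\bigr)\psi_N(L).$$
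The last bracket is at most $3\min\{k,L\}$, so the whole expression is at most $3c(k)/4$ by (7). The case $L'\ge L$ is symmetric. Adding the two bounds gives $\Gamma\le c(k)$.

**Time.** With deterministic payouts, $L$ satisfies the hypothesis of Lemma E.2(b) with $\phi(L)=L\min\{1,m\psi(L)\}$. Since $D\le L$, the state is decentralized once $L\le\varepsilon/3$. Finally,
$$\int_{\varepsilon/3}^m\frac{dL}{\phi(L)}\le\log\frac{3m}{\varepsilon}+\frac4m\Bigl(1+\frac{12}{\varepsilon}\Bigr)\int_0^m\frac{dL}{c(L+4)}\le\log\frac{3m}{\varepsilon}+4\Bigl(1+\frac{12}{\varepsilon}\Bigr)H.$$
This proves part 3. $\square$
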